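\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CP}{C^{\mathsf P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hg}{\widehat g}
\newcommand{\hf}{\widehat f}
\newcommand{\hD}{\widehat\Delta}

\title{No-Regret Online Reinforcement Learning\\ When Only the Comparator Is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

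\begin{abstract}
Corruption-robust algorithms for Markov decision processes with adversarial losses and bandit feedback pay for changes of the transition function anywhere in the state space. Their guarantees become vacuous when some actions are persistently unreliable, even if no good policy takes them. We study when the learner can pay only for what its comparator experiences. Call a policy \emph{stable} if its state distribution is the same in every episode. We give a polynomial-time algorithm with $\otil(\sqrt T)$ regret against every stable policy, for arbitrary losses and arbitrary transitions, provided that each transition function is used for a pair of episodes. In general, its regret against any policy $\pi$ is $\otil(\sqrt{T(1+\CP(\pi))})$. Here $\CP(\pi)$ is an unknown policy-dependent measure that never exceeds the corruption $\CP$ of \citet{jin23} and can be zero when $\CP=\Omega(T)$. The square root is optimal, and the second episode is necessary: if transitions can change after every episode, no sublinear regret bound polynomial in the size of the problem exists, even against a policy whose own transitions never change.
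\end{abstract}

\section{Introduction}

Online reinforcement learning with adversarial losses is well understood when the dynamics are fixed. Regret $\otil(\sqrt T)$ over $T$ episodes is achievable with bandit feedback \citep{jin20}, and the optimal dependence on the other parameters has recently been found \citep{li26,zhang26}. When the adversary also picks the transitions, the regret is exponential in the episode length \citep{tian21}. \citet{jin23} connected these regimes with a bound of $\otil(\sqrt T+\CP)$, where $\CP$ is the total distance of the transition functions from a fixed one.

That distance is a maximum over all state-action pairs. If one action behaves erratically throughout, then $\CP=\Omega(T)$ and nothing is guaranteed, even against a policy that never takes it. Yet in a network with some compromised routers, one would hope to match the best honest route. With full information this is possible. Running an experts algorithm at each state, as in \citet{evendar09}, gives $\order(\sqrt T)$ regret against every \emph{stable} policy, meaning one whose state distribution does not change between episodes. We therefore ask: \emph{under bandit feedback, can a learner compete with every stable policy, whatever else the adversary does to the transitions?}

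The answer depends on whether a transition function lasts for one episode or for two. Our results are the following.

\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:est}, we build a loss estimator from two episodes that share a transition function. It uses no transition model and no confidence set. Its main component is a \emph{flow loss}, which cancels the bias on the comparator's states without knowing which states those are.

\item In Section~\ref{sec:alg}, we turn this estimator into a polynomial-time algorithm with regret $\otil(\sqrt{T(1+\CP(\pi))})$ against all policies $\pi$ at once, without knowing $\CP(\pi)$. The measure $\CP(\pi)$ is at most $\CP$, and it vanishes for stable $\pi$ when transitions come in pairs. The bound $\otil(\sqrt T+\CP)$ can be kept at the same time. If each transition function lasts at least two episodes but the change times are unknown, we obtain $\otil(T^{4/5})$ regret against stable policies.

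\item In Section~\ref{sec:lower}, we show that both features of the main bound are necessary. With one episode per transition function, learning can take exponentially many episodes against a stable policy, and superpolynomially many against a policy with uncorrupted transitions. Moreover, the dependence $\sqrt{T\,\CP(\pi)}$ cannot be improved.
\end{enumerate}

\paragraph{Related Work}
The closest work is \citet{jin23}. Like the earlier corruption-robust algorithms \citep{lykouris21,chen21,wei22}, which also pay for corrupted losses, it measures corruption globally. For arbitrary transitions and arbitrary comparators, exponential lower bounds appear in \citet{tian21}, \citet{liu22} and \citet{wang26}. \citet{schlisselberg26} confine the adversary to $\Lambda$ layers and compete with all policies at a price exponential in $\Lambda$. We allow the adversary to act in every layer, and restrict the comparator instead. One unreliable action per layer already makes all of these upper bounds linear in $T$ or exponential in the episode length.

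Two special cases of our question need no second episode. One is full information, discussed above. The other is a fixed loss function, where \citet{tian21} match the minimax value and hence every policy with uncorrupted transitions. Theorem~\ref{thm:single} shows that this breaks down when adversarial losses and bandit feedback occur together.

Several of our tools have precedents. Estimating a square from two independent samples is the double sampling of \citet{baird95}, and the gain from a second episode recalls two-point feedback in bandit convex optimization \citep{agarwal10}. State density ratios and their flow equations come from off-policy evaluation \citep{liu18,uehara20}. Approximating an inverse probability by a truncated geometric series appears in \citet{neu13}. From \citet{jin23} we take the log-barrier, amortized bonuses, and the idea of diverting probability to the terminal state. Two of our lower bounds adapt the combination locks of \citet{tian21} and \citet{kwon21}.

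\section{Preliminaries}

We use the protocol of \citet{jin23}. The state space $S$ is divided into layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, transitions lead from each layer to the next, and $A$ is the action set. Before play begins, an adversary fixes transition functions $P_t$ and losses $\ell_t:S\times A\to[0,1]$ for $t=1,\dots,T$. In episode $t$ the learner runs a Markov policy $\pi_t$ under $P_t$. It observes only its trajectory and the losses along it.

Sums over $s$ exclude $s_L$. Let $q^{P,\pi}(s,a)$ and $q^{P,\pi}(s)$ be the probabilities that $\pi$ visits $(s,a)$ and $s$ under $P$. Put $\ell(\pi;P)=\inner{q^{P,\pi},\ell}$ and $\ell_t(\pi)=\ell_t(\pi;P_t)$. The regret against a Markov policy $\pi$ is
\[
\Reg_T(\pi)=\E\Big[\sum_{t=1}^T \ell_t(\pi_t)-\ell_t(\pi)\Big].
\]
We assume that $T$ is even and $T\ge|S||A|$; for smaller $T$ our upper bounds are trivial. The notation $\otil$ hides logarithms and, unless they are displayed, polynomial factors in $L,|S|,|A|$.

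\paragraph{Layer Distributions}
Let $\calM$ be the set of functions $\mu(s,a)$ whose restriction to each $S_k\times A$, $k<L$, is a probability distribution. It contains all occupancy measures, but it imposes no flow constraints. For positive $\mu\in\calM$, write $\mu(s)=\sum_a\mu(s,a)$, $\pi^\mu(a|s)=\mu(s,a)/\mu(s)$, and $\|y\|_\mu^2=\sum_{s,a}\mu(s,a)^2y(s,a)^2$.

\paragraph{A Policy-Dependent Maliciousness Measure}
Define
\[
\dist(P,P')=\sum_{k<L}\max_{(s,a)\in S_k\times A}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1 .
\]
By a step-by-step coupling, the trajectory laws of any policy under $P$ and $P'$ are within total variation distance $\frac12\dist(P,P')$. The measure of \citet{jin23} is $\CP=\min_P\sum_t\dist(P_t,P)$.

We group episodes $2j-1$ and $2j$ into \emph{round} $j$. A \emph{reference sequence} $\bar P=(\bar P_1,\dots,\bar P_{T/2})$ has one transition function per round. Let
\[
C(\bar P)=\sum_{t=1}^T\dist(P_t,\bar P_{\lceil t/2\rceil}),\qquad
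V(\bar P,\pi)=\min_{\nu\in\calM}\sum_{j=1}^{T/2}\|q^{\bar P_j,\pi}-\nu\|_1,
\]
and define
\[
\CP(\pi)=\min\{C(\bar P): V(\bar P,\pi)=0\}.
\]
Constant sequences are feasible in this minimum, so $\CP(\pi)\le\CP$ for every $\pi$.

A policy is \emph{stable} if $q^{P_t,\pi}$ does not depend on $t$. The transitions are \emph{paired} if $P_{2j-1}=P_{2j}$ for all $j$, as when two agents act in parallel or each task is rolled out twice. The losses remain arbitrary in every episode. With paired transitions, $\CP(\pi)=0$ for every stable $\pi$. This covers a policy that avoids all corrupted state-action pairs. It also covers a policy whose transitions all change, for instance by permuting equally likely states.

\section{A Loss Estimator from Two Episodes}\label{sec:est}

Fix a positive $\mu\in\calM$, and suppose that $\pi^\mu$ is run twice under the same $P$. Call one run \emph{primary}, with trajectory $(s_k,a_k)_k$ and loss function $\ell$, and the other \emph{auxiliary}. Let $Y_k=\sum_{h=k}^{L-1}\ell(s_h,a_h)$. The advantage function of $\pi^\mu$ at $s\in S_k$ is
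\[
\Delta(s,a)=\E[Y_k\mid s_k=s,a_k=a]-\E[Y_k\mid s_k=s]\in[-L,L].
\]
It satisfies $\sum_a\mu(s,a)\Delta(s,a)=0$, and the performance difference lemma \citep{kakade02} states that
\begin{equation}\label{eq:pdl}
\inner{q^{P,\pi},\Delta}=\ell(\pi;P)-\ell(\pi^\mu;P)\qquad\text{for every }\pi .
\end{equation}
The regret in this episode is thus $\inner{\mu-q^{P,\pi},\Delta}$. For stable $\pi$, the point $q^{P,\pi}\in\calM$ never moves, so online mirror descent (OMD) over $\calM$ would succeed if we could estimate $\Delta$.

\paragraph{First Issue}
The probability of reaching $s$ is unknown, and it changes from round to round. We can only divide by our guess $\mu(s)$. For a smoothing parameter $\gamma\in(0,1]$ and $s\in S_k$, define
\[
W_k=\prod_{h<k}\frac{\mu(s_h)}{\mu(s_h)+\gamma},\qquad
R(s)=\frac{\Ind{s_k=s}\,W_k}{\mu(s)+\gamma},\qquad
\hD(s,a)=R(s)\Big(\frac{\Ind{a_k=a}}{\pi^\mu(a|s)}-1\Big)Y_k .
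\]
The discount $W_k$ is explained below. With $\rho(s)=\E[R(s)]$, the mean of $\hD(s,a)$ is $\rho(s)\Delta(s,a)$. The adversary controls $\rho$ and can correlate it with $\Delta$.

\paragraph{Solution: A Second-Order Correction}
Let $R'(s)$ be the analogue of $R(s)$ for the auxiliary trajectory, and set $R'(s_L)=\rho(s_L)=1$. Then $(2-R'(s))\hD(s,a)$ has mean $\big(1-(1-\rho(s))^2\big)\Delta(s,a)$. The bias against $\pi$ is now at most $L\chi$, where
\[
\chi=\sum_s q^{P,\pi}(s)\,(1-\rho(s))^2 .
\]

\paragraph{Second Issue}
There is no reason for $\chi$ to be small, and it is weighted by the unknown comparator. In addition, the variance of the estimator grows with $z=1+\sum_s\rho(s)^2$, which can be of order $1/\gamma^2$.

\paragraph{Solution: The Flow Loss}
For $s\in S_k$, define
\[
\hf(s,a)=R(s)\,\frac{\Ind{a_k=a}}{\pi^\mu(a|s)}\,\big(R'(s_{k+1})-R'(s)\big).
\]
This loss penalizes actions that lead to states more overloaded than the current one. Along a trajectory of \emph{any} policy, its mean telescopes to a negative sum of squares that dominates $\chi$. Against $\mu$ itself, it would average to zero without smoothing. The discount $W_k$, which amounts to diverting a little probability to the terminal state, turns that zero into a multiple of $z$.

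\begin{lemma}\label{lem:flow}
If the two trajectories are generated independently by $\pi^\mu$ under $P$, then for every $\pi$,
\[
\E\inner{q^{P,\pi}-\mu,\hf}\le\gamma|S|-\frac{\chi}{2L^2}-\frac{\gamma z}{2}.
\]
\end{lemma}

The first negative term pays for the bias and the second pays for the variance. Our estimator and its variance proxy are
\begin{equation}\label{eq:g}
\hg(s,a)=(2-R'(s))\,\hD(s,a)+\lambda\hf(s,a),\qquad Z=1+\sum_{k<L}W_kR'(s_k)^2,\qquad \lambda=2L^3 .
\end{equation}

\begin{lemma}\label{lem:round}
Under the hypothesis of Lemma~\ref{lem:flow}, for every $\pi$,
\[
\E\Big[Y_0+\inner{q^{P,\pi}-\mu,\hg}+\frac{\lambda\gamma}{2}Z\Big]\le\ell(\pi;P)+\lambda\gamma|S| .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:est}. Neither assumes anything about $P$.

\section{Achieving $\otil(\sqrt{T(1+\CP(\pi))})$ with Unknown $\CP(\pi)$}\label{sec:alg}

Lemma~\ref{lem:round} suggests running log-barrier OMD on $\hg$. Two more components are needed to handle corruption.

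\paragraph{Amortized Bonuses}
A corrupted round can shift $\hg(s,a)$ by about $\lambda/(\gamma\mu(s,a))$. We offset this with a version of the amortized bonus of \citet{jin23} that needs no binning. Given a budget $\theta$ and iterates $\mu_1,\mu_2,\dots$, set
\begin{equation}\label{eq:bonus}
b_j(s,a)=\frac{1}{\mu_j(s,a)}\,\mathbb I\Big\{\sum_{h<j}b_h(s,a)<\frac{\theta}{\mu_j(s,a)}\Big\}.
\end{equation}

\paragraph{One Mirror Descent for All Guesses}
The right $\gamma$ and $\theta$ depend on the comparator. Let $\gamma_0=\sqrt{|A|/T}$ and $\calI=\{i\ge0:2^i\gamma_0\le1\}$. Guess $i\in\calI$ uses
\[
\gamma_i=2^i\gamma_0,\qquad \theta_i=4^i,\qquad \kappa_i=20\lambda/\gamma_i .
\]
We optimize jointly over a distribution $w$ on $\calI$ and points $\mu_i\in\calM$, in the coordinates $x(i)=w_i$ and $x(i,s,a)=w_i\mu_i(s,a)$. These vectors form a polytope. Let $x_1$ be the point where $w$ and all layers of all $\mu_i$ are uniform. Let $\calX$ be the part of the polytope where $x\ge\alpha x_1$, with $\alpha=1/T^2$. The regularizer is
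\[
\phi(x)=-\sum_{i\in\calI}\Big(d\log x(i)+\sum_{s,a}\log x(i,s,a)\Big),\qquad d=|S||A|,
\]
and $D_\phi$ is its Bregman divergence. Each guess is charged for its own bonuses and, in the spirit of \citet{cesa07}, for its own variance. A wrong guess therefore cannot harm the others.

\begin{algorithm}[t]
\caption{Mirror Descent with Flow Losses}\label{alg:main}
Set $\eta=\gamma_0/(70L\lambda)$. For each round $j=1,\dots,T/2$:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Read $w_j$ and $(\mu_{j,i})_{i\in\calI}$ from $x_j$. For each $i$, compute $b_{j,i}$ by \eqref{eq:bonus} from $\theta_i$ and $\mu_{1,i},\dots,\mu_{j,i}$.
\item Draw $i_j\sim w_j$, and run the policy of $\mu_{j,i_j}$ in both episodes.
\item Choose the primary episode $t_j\in\{2j-1,2j\}$ uniformly. Compute $Y_0$, $\hg$ and $Z$ with $\mu=\mu_{j,i_j}$ and $\gamma=\gamma_{i_j}$. Put $\Gamma=\lambda\gamma Z/(2L)$.
\item For all $i,s,a$, define
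\begin{align*}
y_j(i,s,a)&=\frac{\Ind{i=i_j}}{w_{j,i}}\,\hg(s,a)-\kappa_i\,b_{j,i}(s,a),\\
y_j(i)&=\frac{\Ind{i=i_j}}{w_{j,i}}\big(Y_0+\Gamma-\inner{\mu_{j,i},\hg}\big)+\kappa_i\inner{\mu_{j,i},b_{j,i}} .
\end{align*}
\item Update $x_{j+1}=\arg\min_{x\in\calX}\ \eta\inner{x,y_j}+D_\phi(x,x_j)$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} solves one convex program in $\order(|S||A|\log T)$ variables per round. Its guarantee, proved in Appendix~\ref{app:alg}, is our main result.

\begin{theorem}\label{thm:main}
For all losses and transitions, every policy $\pi$ and every reference sequence $\bar P$, Algorithm~\ref{alg:main} ensures
\[
\Reg_T(\pi)=\order\Big(L^4|S|\log^2T\,\Big(\sqrt{|A|T(1+C(\bar P))}+T^{2/3}V(\bar P,\pi)^{1/3}\Big)\Big).
\]
In particular, $\Reg_T(\pi)=\otil\big(L^4|S|\sqrt{|A|T(1+\CP(\pi))}\big)$.
\end{theorem}

With paired transitions we may take $\bar P_j=P_{2j}$. The regret is then $\otil(\sqrt T)$ against stable policies. It stays sublinear whenever the comparator's own occupancy measure has sublinear variation, up to logarithmic factors.

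When the corruption is global, the additive bound of \citet{jin23} is smaller. Adding their learners as further guesses gives both bounds.

\begin{corollary}\label{cor:both}
There is a polynomial-time algorithm that knows neither $\CP$ nor $\CP(\pi)$ and ensures, for every $\pi$,
\[
\Reg_T(\pi)=\otil\Big(\min\Big\{\sqrt T+\CP,\ \sqrt{T(1+\CP(\pi))}\Big\}\Big).
\]
\end{corollary}

\paragraph{Unknown Change Times}
The learner need not know which episodes share a transition function. If $P_t\in\{P_{t-1},P_{t+1}\}$, then every symmetric function $F$ satisfies
\begin{equation}\label{eq:triple}
F(P_t,P_t)=F(P_{t-1},P_t)+F(P_t,P_{t+1})-F(P_{t-1},P_{t+1}).
\end{equation}
Three consecutive episodes therefore suffice to estimate the flow loss.

\begin{theorem}\label{thm:dwell}
There is a polynomial-time algorithm such that, whenever $P_t\in\{P_{t-1},P_{t+1}\}$ for all $1<t<T$, every stable $\pi$ has $\Reg_T(\pi)=\otil(L^3|S||A|\,T^{4/5})$.
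\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We first show that the second episode cannot be removed.

\begin{theorem}\label{thm:single}
For every $n\ge2$ and every algorithm, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $T^2\le2^n$, there is an instance with $L=n+2$, $|S|\le3L$, $|A|=2$, and a stable policy $\pi$ with $\Reg_T(\pi)\ge T/2-1$.
\item If $T^2\le\lceil\sqrt n/2\rceil!$, there is an instance with $L=n+1$, $|S|\le L^2$, $|A|=n$, and a deterministic policy $\pi$ with $\Reg_T(\pi)\ge T/12-1$. In this instance, $P_t(\cdot|s,\pi(s))$ does not depend on $t$, for every $s$.
\end{enumerate}
\end{theorem}

In part (b), the unreliable actions look exactly like the reliable one. Their randomness is shared with the loss function, which they use to steer the learner away from low losses.

Next, the square root in Theorem~\ref{thm:main} is optimal.

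\begin{theorem}\label{thm:sqrt}
For every $0<C\le T$ and every algorithm, there is an instance with $L=\lceil2\log_2T\rceil+2$, $|S|\le3L$, $|A|=2$, and a policy $\pi$ such that
\[
\CP(\pi)\le C\qquad\text{and}\qquad\Reg_T(\pi)\ge\tfrac14\sqrt{TC/L^3}-2 .
\]
\end{theorem}

The size of this instance is logarithmic in $T$. Hence the additive bound $\otil(\sqrt T+\CP)$ has no analogue for $\CP(\pi)$. The proofs are in Appendix~\ref{app:lower}.

\section{Conclusions}

Under bandit feedback and adversarial losses, a learner can efficiently compete with every stable policy if each transition function lasts two episodes. With one episode this is statistically intractable. For the policy-dependent measure $\CP(\pi)$, the optimal regret is $\sqrt{T(1+\CP(\pi))}$ up to polynomial factors in the size of the problem and logarithms. We have not optimized those factors. We also do not know whether the term $T^{2/3}V^{1/3}$ in Theorem~\ref{thm:main} or the rate $T^{4/5}$ in Theorem~\ref{thm:dwell} is tight.

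\appendix

\section{Omitted Details for Section~\ref{sec:est}}\label{app:est}

\subsection{Basic Properties of the Estimators}

Both $\hD$ and $\hf$ vanish at states off the primary trajectory. Since $\mu(s_k)R(s_k)=W_{k+1}$,
\begin{equation}\label{eq:local}
\begin{aligned}
\mu(s_k,a)\hD(s_k,a)&=W_{k+1}\big(\Ind{a_k=a}-\pi^\mu(a|s_k)\big)Y_k,\\
\mu(s_k,a)\hf(s_k,a)&=W_{k+1}\Ind{a_k=a}\big(R'(s_{k+1})-R'(s_k)\big).
\end{aligned}
\end{equation}
The first line sums to zero over $a$, so $\inner{\mu,\hD}=0$ and $\inner{\mu,\hg}=\lambda\inner{\mu,\hf}$. Summing the second line by parts, with $W_0=R'(s_L)=1$, gives
\begin{equation}\label{eq:parts}
\inner{\mu,\hf}=\Big[\sum_{k<L}(W_k-W_{k+1})R'(s_k)+W_L\Big]-R'(s_0).
\end{equation}
Note also that $R,R'\in[0,1/\gamma]$ and $R'(s_0)=\rho(s_0)=1/(1+\gamma)$.

Suppose the two trajectories are independent, the primary one under $P$ and the auxiliary one under any transition function. Write $\rho'=\E[R']$. As $R(s)$ is determined by the primary trajectory up to $s$, the Markov property gives
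\begin{equation}\label{eq:means}
\E\hD(s,a)=\rho(s)\Delta(s,a),\qquad
\E\hf(s,a)=\rho(s)\Big(\sum_{s'\in S_{k+1}}P(s'|s,a)\rho'(s')-\rho'(s)\Big)\quad(s\in S_k).
\end{equation}

\begin{lemma}\label{lem:size}
For any two trajectories:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|\mu(s,a)\hD(s,a)|\le L$, \ $|\mu(s,a)\hf(s,a)|\le1/\gamma$, \ and $|\mu(s,a)\hg(s,a)|\le2\lambda/\gamma$;
\item $1\le Z\le2L/\gamma^2$ and $|\inner{\mu,\hf}|\le\min\{1/\gamma,\sqrt Z\}$;
\item $\|\hD\|_\mu^2\le2L^3$, \ $\|\hf\|_\mu^2\le2Z$, \ and $\|\hg\|_\mu^2\le8\lambda^2Z$.
\end{enumerate}
If the trajectories are independent, possibly under different transition functions, then also:
\begin{enumerate}[label=(\alph*),leftmargin=*,start=4]
\item $\E Z\le1+\sum_s\rho(s)\rho'(s)$;
\item $|\E\hD(s,a)|\le L/\gamma$, \ $|\E\hf(s,a)|\le1/\gamma^2$, \ and $|\E\hg(s,a)|\le2\lambda/\gamma^2$.
\end{enumerate}
\end{lemma}

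\begin{proof}
Parts (a) and (e) follow from \eqref{eq:local} and \eqref{eq:means}, using $|2-R'(s)|\le2/\gamma$ and $2L\le\lambda$.

(b) The bounds on $Z$ are immediate. The bracket in \eqref{eq:parts} is a convex combination of $1$ and the numbers $R'(s_k)$. It lies in $[0,1/\gamma]$, and its square is at most $Z$ by Jensen's inequality. We subtract from it $R'(s_0)\in[0,1]$.

(c) We have $\sum_a(\Ind{a_k=a}-\pi^\mu(a|s_k))^2\le2$ and $W_{k+1}^2\le W_{k+1}\le W_k\le1$. This gives the first bound, and also
\begin{align*}
\|\hf\|_\mu^2&\le\sum_{k<L}\big(W_{k+1}R'(s_{k+1})^2+W_kR'(s_k)^2\big)\le2Z,\\
\|(2-R')\hD\|_\mu^2&\le2L^2\sum_{k<L}W_k\big(4+R'(s_k)^2\big)\le8L^3Z .
\end{align*}
Hence $\|\hg\|_\mu^2\le16L^3Z+4\lambda^2Z\le8\lambda^2Z$.

(d) For $s\in S_k$ we have $\E[W_k\Ind{s_k=s}]=(\mu(s)+\gamma)\rho(s)$ and $\E[R'(s)^2]\le\rho'(s)/(\mu(s)+\gamma)$. Multiply these and sum over $s$.
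\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}

Here $\rho'=\rho$. Draw a trajectory of $\pi$ under $P$, and let $r_k$ be the value of $\rho$ at its $k$-th state. Then $r_0=1/(1+\gamma)$ and $r_L=1$. By \eqref{eq:means},
\[
\E\inner{q^{P,\pi},\hf}=\E\sum_{k<L}r_k(r_{k+1}-r_k)=\frac{r_L^2-r_0^2}{2}-\frac12\,\E\sum_{k<L}(r_{k+1}-r_k)^2 .
\]
The first term is at most $1-r_0\le\gamma$. By Cauchy--Schwarz, $(1-r_k)^2\le L\sum_{h<L}(r_{h+1}-r_h)^2$ for every $k$. Summing over $k<L$ and taking expectations gives $\chi\le L^2\,\E\sum_h(r_{h+1}-r_h)^2$. Therefore
\[
\E\inner{q^{P,\pi},\hf}\le\gamma-\frac{\chi}{2L^2}.
\]

For the learner's side, note that $W_k-W_{k+1}=\gamma R(s_k)$, and so $W_L=1-\gamma\sum_sR(s)$. Equation \eqref{eq:parts} becomes
\[
\inner{\mu,\hf}=\gamma\sum_sR(s)\big(R'(s)-1\big)+1-R'(s_0).
\]
Using independence, $R'(s_0)\le1$, and $r^2-r\ge(r^2-1)/2$, we get
\[
\E\inner{\mu,\hf}\ge\frac\gamma2\sum_s\big(\rho(s)^2-1\big)=\frac\gamma2\,(z-|S|).
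\]
Subtract the two bounds and use $1+|S|/2\le|S|$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

By independence, \eqref{eq:means} and \eqref{eq:pdl},
\[
\E\inner{q^{P,\pi}-\mu,(2-R')\hD}=\sum_{s,a}q^{P,\pi}(s,a)\big(1-(1-\rho(s))^2\big)\Delta(s,a)\le\ell(\pi;P)-\E Y_0+L\chi .
\]
Add $\lambda$ times the inequality of Lemma~\ref{lem:flow}. The terms in $\chi$ cancel because $\lambda=2L^3$. Finally, $\E Z\le z$ by Lemma~\ref{lem:size}(d). \qed

\section{Omitted Details for Section~\ref{sec:alg}}\label{app:alg}

\subsection{Two Auxiliary Lemmas}

The first lemma is the standard log-barrier analysis; see, for example, \citet{agarwal17}.

\begin{lemma}\label{lem:omd}
Run OMD with $\phi(x)=-\sum_l d_l\log x(l)$, where $d_l>0$, on a compact convex set of positive vectors. If $\eta x_j(l)y_j(l)\ge-d_l/2$ for all $j,l$, then every $u$ in the set satisfies
\[
\sum_j\inner{x_j-u,y_j}\le\frac{D_\phi(u,x_1)}{\eta}+\eta\sum_j\sum_l\frac{x_j(l)^2y_j(l)^2}{d_l}.
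\]
\end{lemma}

\begin{proof}
The optimality of $x_{j+1}$ gives $\eta\inner{x_{j+1}-u,y_j}\le D_\phi(u,x_j)-D_\phi(u,x_{j+1})-D_\phi(x_{j+1},x_j)$. Put $v_l=\eta x_j(l)y_j(l)/d_l\ge-1/2$. Maximizing over each coordinate of $x_{j+1}$ separately gives
\[
\eta\inner{x_j-x_{j+1},y_j}-D_\phi(x_{j+1},x_j)\le\sum_ld_l\big(v_l-\log(1+v_l)\big)\le\sum_ld_lv_l^2 .
\]
Add the two inequalities and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:bonus}
Fix $(s,a)$ and omit it from the notation. Let $\theta\ge1$ and $\mu_1,\dots,\mu_N\in[\mu_{\min},1]$. The bonuses \eqref{eq:bonus} satisfy $\sum_j\mu_jb_j\le1+2\theta\log(N/\mu_{\min})$. Moreover, $\sum_jc_j/\mu_j\le2\sum_jb_j$ whenever $c_j\in[0,1]$ and $\sum_jc_j\le\theta$.
\end{lemma}

\begin{proof}
Let $B_j=\sum_{h\le j}b_h$, so that $1\le B_1\le B_N\le N/\mu_{\min}$. The sum $\sum_j\mu_jb_j$ counts the rounds with $b_j>0$. In each such round, $B_j\ge(1+1/\theta)B_{j-1}$, and $\log(1+1/\theta)\ge1/(2\theta)$. This proves the first claim.

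If $b_j>0$, then $c_j/\mu_j\le b_j$. If $b_j=0$, then $c_j/\mu_j\le c_jB_N/\theta$. Each kind of round contributes at most $B_N$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The choice of $t_j$ is independent of the policy played in round $j$. So $\Reg_T(\pi)$ is twice the expected regret on the primary episodes, and we bound the latter conditionally on all the $t_j$.

Write $C=C(\bar P)$ and $V=V(\bar P,\pi)$, and put
\[
\gamma^\circ=\max\big\{\sqrt{|A|(1+C)/T},\ (V/T)^{1/3}\big\}.
\]
If $\gamma^\circ>1/2$, the claim follows from $\Reg_T(\pi)\le LT$. Otherwise there is $i^\star\in\calI$ with $\gamma^\circ\le\gamma_{i^\star}\le2\gamma^\circ$. It satisfies $\theta_{i^\star}\ge C$ and $V/\gamma_{i^\star}^2\le\gamma_{i^\star}T$.

Let $n_{j,i}=\inner{\mu_{j,i},b_{j,i}}\le d$. Since $\mu_{j,i}(s,a)\ge\alpha/(|\calI|d)$ and $d\le T$, Lemma~\ref{lem:bonus} gives
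\begin{equation}\label{eq:count}
\sum_jn_{j,i}=\order(d\,\theta_i\log T).
\end{equation}

\paragraph{Step 1: Mirror descent.}
By construction, $\inner{x_j,y_j}=Y_0+\Gamma$ in each round. Lemma~\ref{lem:size}(a,b) and the value of $\kappa_i$ show that each coordinate satisfies $x_j(l)y_j(l)\ge-22\lambda/\gamma_0$. Hence Lemma~\ref{lem:omd} applies.

Let $\mu,\gamma$ be the values used in round $j$. Lemma~\ref{lem:size}(b) gives $\Gamma\le\lambda/\gamma$, and thus $\Gamma^2\le\lambda^2Z$ and $(Y_0+\Gamma-\inner{\mu,\hg})^2\le9\lambda^2Z$. Also $\mu_{j,i}(s,a)b_{j,i}(s,a)\in\{0,1\}$. With Lemma~\ref{lem:size}(c), the last term of Lemma~\ref{lem:omd} in round $j$ is at most
\[
2\eta(8+9)\lambda^2Z+2\eta\sum_i\kappa_i^2\Big(n_{j,i}+\frac{n_{j,i}^2}{d}\Big)\le\Gamma+4\eta\sum_i\kappa_i^2n_{j,i}.
\]
The terms $\Gamma$ cancel.

The linear function $\inner{\nabla\phi(x_1),\cdot}$ is constant on $\calX$. So every $u\in\calX$ has $D_\phi(u,x_1)=\phi(u)-\phi(x_1)\le2|\calI|d\log(1/\alpha)$. Using \eqref{eq:count}, $\kappa_i^2\theta_i=400\lambda^2/\gamma_0^2$ and $d/\gamma_0=|S|\sqrt{|A|T}$, we obtain
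\begin{equation}\label{eq:step1}
\E\sum_j\ell_{t_j}(\pi_{t_j})\le\E\sum_j\inner{u,y_j}+\order\big(L\lambda|S|\sqrt{|A|T}\log^2T\big)\qquad\text{for all }u\in\calX .
\end{equation}

\paragraph{Step 2: The loss of the comparator.}
For $i\in\calI$ and $\nu\in\calM$, let $u_{i,\nu}$ be the point of the polytope with $w_i=1$ and $\mu_i=\nu$. Abbreviate $\mu=\mu_{j,i}$ and $\gamma=\gamma_i$. Conditionally on the first $j-1$ rounds,
\begin{equation}\label{eq:cond}
\E\inner{u_{i,\nu},y_j}=\E X+\kappa_i\big(n_{j,i}-\inner{\nu,b_{j,i}}\big),\qquad X=Y_0+\Gamma+\inner{\nu-\mu,\hg}.
\end{equation}
Here $X$ is computed with parameter $\gamma$ from independent runs of $\pi^\mu$ in the two episodes of round $j$. By Lemma~\ref{lem:size}(a,b), every pair of trajectories has
\[
|X|\le L+\frac{2\lambda}{\gamma}+\frac{2\lambda}{\gamma}\sum_{s,a}\frac{\nu(s,a)}{\mu(s,a)}\le\frac{5\lambda}{\gamma}\sum_{s,a}\frac{\nu(s,a)}{\mu(s,a)} .
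\]

Now take $i=i^\star$, and let $\nu$ attain the minimum defining $V$. Put
\[
c_j=\min\big\{1,\ \tfrac12\dist(P_{2j-1},\bar P_j)+\tfrac12\dist(P_{2j},\bar P_j)\big\},
\]
so that $\sum_jc_j\le\theta_{i^\star}$. Replacing both transition functions by $\bar P_j$ changes the law of the pair of trajectories by at most $c_j$ in total variation. After this replacement we can apply Lemma~\ref{lem:round}, since $\Gamma\le\lambda\gamma Z/2$. We then use Lemma~\ref{lem:size}(e) to pass from $q^{\bar P_j,\pi}$ to $\nu$. Together with $\ell_{t_j}(\pi;\bar P_j)\le\ell_{t_j}(\pi)+Lc_j$, this yields
\[
\E X\le\ell_{t_j}(\pi)+Lc_j+\lambda\gamma|S|+\frac{2\lambda}{\gamma^2}\|q^{\bar P_j,\pi}-\nu\|_1+\frac{10\lambda c_j}{\gamma}\sum_{s,a}\frac{\nu(s,a)}{\mu(s,a)} .
\]
By Lemma~\ref{lem:bonus}, the last term sums over $j$ to at most $\kappa_{i^\star}\sum_j\inner{\nu,b_{j,i^\star}}$. It is therefore cancelled in \eqref{eq:cond}. Using \eqref{eq:count}, $\theta_{i^\star}=\gamma^2T/|A|$ and $V/\gamma^2\le\gamma T$, we conclude that
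\begin{equation}\label{eq:step2}
\E\sum_j\inner{u_{i^\star,\nu},y_j}\le\sum_j\ell_{t_j}(\pi)+\order\big(\lambda|S|\gamma^\circ T\log T\big).
\end{equation}

\paragraph{Step 3: Combining the bounds.}
Apply \eqref{eq:step1} with $u=(1-\alpha)u_{i^\star,\nu}+\alpha x_1\in\calX$. The right side of \eqref{eq:step2} is nonnegative, so the factor $1-\alpha$ can be dropped. The point $x_1$ is an average of points of the form $u_{i,\nu'}$. By \eqref{eq:cond} and Lemma~\ref{lem:size}(e),
\[
\E\inner{x_1,y_j}=\order(L\lambda d/\gamma_0^2)=\order(L\lambda|S|T).
\]
After multiplication by $\alpha$, these terms sum to $\order(L\lambda|S|)$. Substituting $\lambda=2L^3$ and the value of $\gamma^\circ$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:both}}

We use the following result of \citet[Sections 3 and 4]{jin23}, obtained there by passing their known-corruption algorithm through STABILISE. Suppose that before each episode a learner is told the probability $w$ with which it will receive feedback, and let $\varrho$ be the largest value of $1/w$. For each $\theta\ge1$, there is a polynomial-time learner whose regret is at most
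\[
\E\big[\sqrt{\beta_1\varrho T}+\beta_2\varrho\big]+\beta_3\theta\qquad\text{whenever }\CP\le\theta .
\]
Here $\beta_1,\beta_2,\beta_3$ are polynomial in $L,|S|,|A|$ and $\log T$. With $\beta=\sqrt{\beta_1T}+\beta_2$, this regret is at most $\beta\,\E[\varrho]+\beta_3\theta$.

For each power of two $\theta\le4LT$, add to $\calI$ an index $e$ that runs this learner on the primary episodes. In round $j$ the learner is told $w_{j,e}$ and proposes a policy. If $i_j=e$, that policy is played in both episodes and the learner receives the primary feedback. Following their Corral construction \citep[see also][]{agarwal17}, put $\varrho_{0,e}=0$, $\varrho_{j,e}=\max_{h\le j}1/w_{h,e}$, and
\[
r_{j,e}=\beta(\varrho_{j,e}-\varrho_{j-1,e}),\qquad
y_j(e)=\frac{\Ind{i_j=e}\,Y_0}{w_{j,e}}-r_{j,e},\qquad y_j(e,s,a)=0 .
\]
Lower $\eta$ to $\min\{\eta,1/(2\beta)\}$.

If $r_{j,e}>0$, then $w_{j,e}r_{j,e}=\beta(1-\varrho_{j-1,e}/\varrho_{j,e})$. Hence $w_{j,e}r_{j,e}\le\beta$ and $\sum_jw_{j,e}r_{j,e}=\order(\beta\log T)$. Lemma~\ref{lem:omd} still applies, and the new coordinates add $\order(\eta L^2T+\beta\log^2T)$ to Step 1. So \eqref{eq:step1} holds with error $\otil(\sqrt T)$. Steps 2 and 3 are unchanged, because $\E[y_j(e)]\le L$. This gives the second bound.

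For the first bound, choose $e$ with $\CP\le\theta\le2\max\{1,\CP\}$. The bonuses sum to $\beta\varrho_{T/2,e}$, so $\E\sum_jy_j(e)\le\sum_j\ell_{t_j}(\pi)+\beta_3\theta$. Use this in place of \eqref{eq:step2}. \qed

\subsection{Proof of Theorem~\ref{thm:dwell}}

\paragraph{The algorithm.}
In this proof only, set
\[
\gamma=T^{-2/5},\quad\lambda=L^3T^{1/5},\quad\eta=\frac{\gamma}{160\lambda},\quad h=\lceil\log_2T\rceil+1,\quad B=\lceil T^{1/5}\rceil+2h .
\]
Split the episodes into blocks of length $B$. Run OMD with regularizer $-\sum_{s,a}\log\mu(s,a)$ on $\{\mu\in\calM:\mu\ge\alpha\mu_1\}$, starting from the uniform $\mu_1$. The algorithm plays $\pi^\mu$ throughout a block and updates once at its end.

Number the episodes of a block $1,\dots,B$. Let $\hD_t$ be $\hD$ computed from episode $t$. Let $\hf_{t,t'}$ be the average of the two flow losses formed from episodes $t$ and $t'$, with either one as primary. Define
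\[
\hg_t=\hD_t+\lambda\big(\hf_{t-1,t}+\hf_{t,t+1}-\hf_{t-1,t+1}\big),\qquad p_t=\min\{1,2^{t-h},2^{B+1-t-h}\}.
\]
OMD receives $\hg_t$ for one $t\in\{2,\dots,B-1\}$, drawn with probability $p_t/H$, where $H=\sum_{t=2}^{B-1}p_t\in[1,B]$.

\paragraph{Bias.}
Condition on the earlier blocks. Let $q$ be the occupancy measure of the stable policy $\pi$, and let $\rho_t,\chi_t,z_t$ correspond to $P_t$. By \eqref{eq:means}, \eqref{eq:pdl}, Cauchy--Schwarz and AM--GM,
\[
\E\inner{q-\mu,\hD_t}\le\ell_t(\pi)-\ell_t(\pi^\mu)+L\sqrt{L\chi_t}\le\ell_t(\pi)-\ell_t(\pi^\mu)+\frac{\lambda\chi_t}{2L^2}+\frac{L^5}{2\lambda}.
\]
By \eqref{eq:triple}, the combination of flow losses in $\hg_t$ has the same mean as $\hf$ computed from two runs under $P_t$. Lemma~\ref{lem:flow} therefore gives
\begin{equation}\label{eq:dwell}
\ell_t(\pi^\mu)-\ell_t(\pi)\le\E\inner{\mu-q,\hg_t}+\frac{L^5}{2\lambda}+\lambda\gamma|S|-\frac{\lambda\gamma z_t}{2}.
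\end{equation}

\paragraph{Variance.}
Lemma~\ref{lem:size}(c,d) gives $\E\|\hf_{t,t'}\|_\mu^2\le z_t+z_{t'}$, and hence $\E\|\hg_t\|_\mu^2\le16\lambda^2(z_{t-1}+z_t+z_{t+1})$. Adjacent weights $p_t$ differ by a factor of at most $2$. Moreover $p_1=p_B\le1/T$ and $z_t\le|S|T$. Thus
\[
\eta\sum_{t=2}^{B-1}p_t\,\E\|\hg_t\|_\mu^2\le80\eta\lambda^2\sum_{t=1}^Bp_tz_t\le\frac{\lambda\gamma}{2}\sum_{t=2}^{B-1}p_tz_t+\lambda\gamma|S| .
\]
The sum on the right is cancelled by the last term of \eqref{eq:dwell}, weighted by $p_t$.

\paragraph{Regret.}
Since $|\mu(s,a)\hg_t(s,a)|\le4\lambda/\gamma$, Lemma~\ref{lem:omd} applies with $u=(1-\alpha)q+\alpha\mu_1$ and $D_\phi(u,\mu_1)\le d\log(1/\alpha)$. Multiply its conclusion by $H$. Since $|\E\hg_t(s,a)|\le4\lambda/\gamma^2$, replacing $u$ by $q$ costs $\order(\alpha TL\lambda/\gamma^2)=\order(L^4)$. At most $2h$ episodes per block have weight below $1$, and the last block may be incomplete. Altogether,
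\[
\Reg_T(\pi)\le\frac{Bd\log(1/\alpha)}{\eta}+T\Big(\frac{L^5}{2\lambda}+2\lambda\gamma|S|\Big)+\frac{2hLT}{B}+LB+\order(L^4)=\otil\big(L^3|S||A|\,T^{4/5}\big).\qed
\]

\section{Omitted Details for Section~\ref{sec:lower}}\label{app:lower}

In all constructions, the loss is $0$ before layer $L-1$ and equals $1-r$ in that layer, where $r\in\{0,1\}$ is called the reward. A secret $a^\star\in A^n$ is drawn uniformly, and the comparator $\pi$ plays $a^\star_k$ at the $k$-th step of a lock. The adversary makes all its random choices in advance. A lower bound on the expected regret thus holds for some fixed instance.

\begin{lemma}\label{lem:blind}
Suppose that, given $a^\star$, the episodes form i.i.d.\ blocks, and that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for any fixed sequence of actions in a block, the law of the visited states does not depend on $a^\star$;
\item any fixed sequence of actions in an episode can earn a reward for at most a fraction $p$ of the secrets.
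\end{enumerate}
Then every learner has expected total reward at most $T^2p$.
\end{lemma}

\begin{proof}
Run the learner while reporting every reward as zero. Given $a^\star$, the probability of a transcript of states and actions factors into a term that depends only on the learner and a product of the probabilities in (i). So the transcript is independent of $a^\star$. By (ii) and a union bound, this run earns no reward with probability at least $1-Tp$. In that case it coincides with the true run. Otherwise the true run earns at most $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}(b)}

Let $A=\{1,\dots,n\}$. For $k\le n$, the states in layer $k$ are the possible sums of $k$ signs. In each episode the adversary draws a fresh uniform $\xi\in\{\pm1\}^n$. At step $k$, action $a_k^\star$ adds an independent uniform sign to the state, and every other action adds $\xi_k$. The reward at state $s$ of layer $n$ is $\Ind{|s-\sum_k\xi_k|\ge\sqrt n}$. The transitions of $\pi$ are the same in all episodes.

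For fixed actions, the increments are independent uniform signs, so (i) holds with blocks of one episode. A reward requires agreement with $a^\star$ in at least $m=\lceil\sqrt n/2\rceil$ positions. So (ii) holds with $p=\binom nmn^{-m}\le1/m!$, and the learner's expected total reward is at most $1$.

Under $\pi$, the variable $U=s_n-\sum_k\xi_k$ is a sum of $2n$ independent signs. Thus $\E U^2=2n$ and $\E U^4\le3(2n)^2$. The Paley--Zygmund inequality gives $\Pr[U^2\ge n]\ge1/12$, so $\pi$ earns at least $T/12$ in expectation. \qed

\subsection{Proofs of Theorem~\ref{thm:single}(a) and Theorem~\ref{thm:sqrt}}

\paragraph{The lock.}
Let $|A|=2$ and $L=n+2$. For $k=0,\dots,n$, layer $k+1$ contains the states $0$, $1$ and $\bot$, and $\bot$ always leads to $\bot$. Given a \emph{pad} $\xi\in\{0,1\}^{n+1}$, write a state other than $\bot$ in layer $k+1$ as $u_k\oplus\xi_k$.

Each \emph{type} $c\in\{*,0,1,\dots,n\}$ defines a deterministic transition function $P^{\xi,c}$. It starts with $u_0=\Ind{c\ne0}$, and $u$ stays at $0$ once it gets there. From $u_{k-1}=1$, the $k$-th lock action $a_k$ leads to $u_k=0$ exactly when
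\[
\big(c=k\text{ and }a_k=a_k^\star\big)\quad\text{or}\quad\big(c\in\{*,0,\dots,k-1\}\text{ and }a_k\ne a_k^\star\big).
\]

Fix the actions. We claim that just before step $k$, the types with $u=1$ are $k,\dots,n$ and exactly one member of $\{*,0,\dots,k-1\}$. This holds for $k=1$. Step $k$ then sets $u=0$ for exactly one type, either that member or type $k$, which proves the claim by induction. It follows that the first time at which $u=0$ is a bijection from the types to $\{0,\dots,n,\infty\}$.

A \emph{regular episode} with pad $\xi$ and parameter $\epsilon$ moves from $s_0$ to $\bot$ with probability $1-\epsilon$. Otherwise it draws $u_0$ uniformly and then follows the rule of type $*$. Given that it avoids $\bot$, its trajectory has the law of $P^{\xi,c}$ with $c$ uniform on $\{0,*\}$. The reward is $u_n$, and it is $0$ at $\bot$.

In a regular episode, $\pi$ never changes $u$. It therefore visits each of the states $0$ and $1$ in each layer with probability $\epsilon/2$, whatever the pad is, and it earns $\epsilon/2$. A reward requires playing $a^\star$ exactly, so (ii) holds with $p=2^{-n}$.

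\paragraph{Proof of Theorem~\ref{thm:single}(a).}
Use regular episodes with $\epsilon=1$ and a fresh uniform pad in every episode. Then $\pi$ is stable and earns $T/2$. For fixed actions the observed states are independent uniform bits, so (i) holds. By Lemma~\ref{lem:blind}, the learner earns at most $1$ in expectation. \qed

\paragraph{Proof of Theorem~\ref{thm:sqrt}.}
Let $n=\lceil2\log_2T\rceil$ and
\[
\omega=\frac{C}{4LT}\le\frac14,\qquad \epsilon^2=\frac{4\omega}{(1-\omega)\,n(n+4)}\le1 .
\]
Each round draws a fresh uniform pad $\xi$ for both of its episodes. With probability $1-\omega$, both episodes are regular. With probability $\omega$, the round is \emph{masked}. Its episodes then have no rewards and use $P^{\xi,c}$ and $P^{\xi,c'}$, where $(c,c')$ is uniform on the $n(n+4)$ pairs of types outside $\{0,*\}^2$.

We check (i) with blocks of two episodes. Fix the actions in both. The probabilities that neither, one or both episodes avoid $\bot$ do not depend on $a^\star$. If exactly one avoids $\bot$, the pad makes its states uniform. On the event that both avoid $\bot$, each pair of types in $\{0,*\}^2$ has weight $(1-\omega)\epsilon^2/4$, and each other pair has weight $\omega/(n(n+4))$. These weights are equal by the choice of $\epsilon$. So the two types are independent and uniform. By the bijection above, the law of the two sequences $u,u'$ does not depend on $a^\star$, and neither does the law of the observed states. Lemma~\ref{lem:blind} now bounds the learner's expected reward by $1$.

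Let $K$ be the number of masked rounds. By Markov's inequality, $K\le\omega T$ with probability at least $1/2$. Hence there is an instance with $K\le\omega T$ on which the learner earns at most $2$ in expectation. On this instance, $\pi$ earns
\[
\frac{(T-2K)\epsilon}{2}\ge\frac{\epsilon T}{4}\ge\frac14\sqrt{\frac{TC}{L^3}},
\]
where we used $n(n+4)\le L^2$. Finally, let $\bar P_j$ be the regular transition function with the pad of round $j$. Then $V(\bar P,\pi)=0$ and $C(\bar P)\le4LK\le C$, so $\CP(\pi)\le C$. \qed

\end{document}
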